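\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{myprop}{Proposition}
\newtheorem{mylemma}{Lemma}
\newtheorem{mytheorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\title{Universality and undecidability of corrections to the Zipf law\\ for hidden Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A finite absorbing Markov chain whose nonabsorbing states are labelled by $0$ and $1$ prints a random binary word. Let $p(t)$ be the $t$th largest word probability. When the states themselves are observed, the asymptotics of $p(t)$ was classified by Bochkarev and Lerner, who later proposed extending the classification to hidden chains. We show that no effective classification up to constant factors exists for hidden chains.

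Let $s>1$, and let $r$ be a rational number with $m<r<ms$ for some positive integer $m$. We construct finite hidden chains with $p(t)=\Theta(t^{-s}(\ln t)^r\varphi(\ln\ln t))$ for every efficiently computable function $\varphi$ that varies by a bounded factor on the intervals $[x,2x]$. Given $s$ and $r$, one labelled graph serves for all such $\varphi$ of a given polynomial growth. In particular, $p(t)$ can contain iterated logarithms of any depth, oscillating powers of $\ln\ln t$, or the factor $\log^*t$. For chains with rational probabilities on one fixed labelled graph, the property $p(t)=\Theta((\ln t/t)^3)$ is undecidable and, more precisely, $\Sigma^0_2$-complete.
\end{abstract}

\section{Introduction.}

The simplest explanation of the Zipf law is the monkey model, in which letters and the space are typed independently. The sorted list of word probabilities in this model decreases like a power of the rank~\cite{CM}. Bochkarev and Lerner~\cite{BL} studied what happens when the letters are the states $E_0,\ldots,E_n$ of a homogeneous Markov chain in which
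\begin{equation}
\label{MC}
\text{$E_0$ (the space) is absorbing and can be reached from every state.}
\end{equation}
They proved that the list is finite, or decreases faster than any power, or obeys a power law up to a factor $t^{o(1)}$. The graph of the chain decides which case occurs. They also gave a spectral criterion for the exact power order, and observed that logarithmic corrections arise when it fails. Edwards, Foxall and Perkins~\cite{EFP} obtained a classification of the same kind for paths in weighted graphs, and the exact order in the subexponential case was found in~\cite{BLstrong}.

In many models of text the states are not observed. Several states print the same letter, so the probability of a word is a sum over trajectories. The paper~\cite{BLhidden} set the goal of extending the full classification to such hidden Markov models. It treated several simple classes and showed that hiding the states can change the asymptotics. The model still has finitely many parameters, and one might expect the answer to be a somewhat longer list of laws, together with an algorithm that selects the right one.

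We show that there is no such answer. After the factors $t^{-s}$ and $(\ln t)^r$, the law of a finite hidden chain can contain any efficiently computable doubling function of $\ln\ln t$. The exponent $s>1$ is arbitrary, and the permitted values of $r$ are given in Theorem~\ref{main}. It follows that no algorithm can tell whether a hidden chain has the same order of $p(t)$ as a certain ordinary Markov chain with five states.

Two other lines of work are close to ours. Chistikov, Kiefer, Murawski and Purser~\cite{CKMP} proved that it is undecidable whether two labelled Markov chains give comparable probabilities \emph{to each word}. This differs from comparing sorted lists, where the identity of the words is lost. Noninteger powers are known to occur in the growth of the \emph{largest} product of matrices from a finite set; see~\cite{VM} and the references there. Both problems concern extremal words, whereas $p(t)$ depends on how many words exceed a given level.

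Our construction uses the classical idea of letting an automaton check the transcript of a counter machine. For probabilistic automata it goes back to Freivalds and to Condon and Lipton (see the exposition~\cite{Rote}); for weighted automata see also~\cite{ABK}. Those arguments detect the existence of one correct transcript. Here we need the total weight of all transcripts, including the faulty ones, up to a constant factor. We therefore choose the weights so that the faults become an exactly normalized random noise, and we compute in a way that tolerates this noise. The factor $(\ln t)^r$ then comes from sums of independent variables with heavy tails, a mechanism familiar from random walks in a random environment~\cite{KKS}.

\section{The exact statement of main results.}

A \emph{hidden chain} is a finite Markov chain satisfying~(\ref{MC}), together with an initial distribution on $E_1,\ldots,E_n$ and a label $0$ or $1$ for each of these states. Its \emph{labelled graph} consists of the states, their labels, the arcs of positive probability and the support of the initial distribution. The \emph{word} printed by the chain is the sequence of labels seen before absorption. We write $p(t)$ for the $t$th largest word probability, counted with multiplicity, and put $p(t)=0$ if there are fewer than $t$ words. As usual, $f=\Theta(g)$ means that $f/g$ eventually lies between two positive constants. The letter $C$ denotes positive constants that may change from line to line.

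A function $\varphi:[1,\infty)\to(0,\infty)$ is \emph{doubling} if $C^{-1}\le\varphi(x')/\varphi(x)\le C$ whenever $x\le x'\le 2x$. Iterating this inequality, we get, with another constant,
\begin{equation}
\label{doubling}
\varphi(x')/\varphi(x)\le C\max\{x'/x,\;x/x'\}^{C}\qquad(x,x'\ge1).
\end{equation}
We call a doubling function \emph{admissible} if some Turing machine, given an integer $n\ge0$ in binary, uses $o(n)$ tape cells and outputs an integer
\begin{equation}
\label{eta}
\eta(n)=\log_2\varphi(2^n)+O(1).
\end{equation}
Running time polynomial in the number of digits of $n$ is more than enough. Conversely, if a sequence $\eta$ is computable in this way and has bounded increments, then $\varphi(x)=2^{\eta(\lfloor\log_2x\rfloor)}$ is admissible. We say that this function is \emph{generated} by $\eta$.

\begin{mytheorem}
\label{main}
Let $s>1$ be real, let $r$ be rational with $m<r<ms$ for some positive integer $m$, and let $D$ be a positive integer. There is a labelled graph $G$ with the following properties.
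\begin{itemize}
\item[{\rm\bf 1.}] For every admissible function $\varphi$ with $\varphi(x)=O(x^D)$ there is a hidden chain with the labelled graph $G$ such that
\begin{equation}
\label{law}
p(t)=\Theta\bigl(t^{-s}(\ln t)^r\,\varphi(\ln\ln t)\bigr).
\end{equation}
\item[{\rm\bf 2.}] If $s$ is an integer, then the initial and transition probabilities of this chain can be taken rational, and an algorithm computes them from a Turing machine as in~(\ref{eta}).
\end{itemize}
\end{mytheorem}

\begin{mytheorem}
\label{undec}
There is a labelled graph for which the following holds in the class of hidden chains with this graph and with rational probabilities.
\begin{itemize}
\item[{\rm\bf 1.}] The set of chains with $p(t)=\Theta((\ln t/t)^3)$ is $\Sigma^0_2$-complete. In particular, it is undecidable even with an oracle for the halting problem.
\item[{\rm\bf 2.}] No algorithm distinguishes the case $p(t)=\Theta((\ln t/t)^3)$ from the case $p(t)=\Theta((\ln t/t)^3\ln\ln t)$, even if one of them is promised to hold.
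\end{itemize}
\end{mytheorem}

{\bf Remark~1.} By~(\ref{doubling}), every admissible function is $O(x^D)$ for some $D$, so the growth condition serves only to fix the graph. If $s>2$, every rational $r>1$ is permitted.

\medskip
{\bf Remark~2.} The law $(\ln t/t)^3$ is that of an ordinary chain of the type shown in~\cite[Fig.~2]{BL}. Start at $E_1$. Give probability $1/8$ to the four transitions inside $\{E_1,E_2\}$, to the four inside $\{E_3,E_4\}$, and to $E_2\to E_3$. Send the remaining probability to $E_0$. There are $\Theta(L2^L)$ trajectories of length $L$, each of probability $\Theta(8^{-L})$, which gives this law.

\medskip
{\bf Examples.} Fix $s$ and $r$ as in Theorem~\ref{main}. Up to constants, the ratio $\Delta(t)=p(t)\,t^s/(\ln t)^r$ can behave in each of the following ways.

a) It can be $(\ln\ln t)^{\gamma_1}(\ln\ln\ln t)^{\gamma_2}\cdots$, with any finite number of factors and any rational exponents. It can also be $\log^*t$, the number of logarithms needed to bring $t$ below $1$. In these cases $\eta(n)$ is found by repeatedly taking the number of binary digits.

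b) It can have no exponent with respect to $\ln\ln t$. Let $\eta(0)=0$ and $\eta(2^i)=(-2)^i$ for $i\ge0$, and interpolate linearly. The increments are at most $3$ in absolute value. For the generated function, $\ln\Delta(t)/\ln\ln\ln t$ has lower limit $-1$ and upper limit $1$.

c) It can tend to infinity and be $O(\psi(t))$, for any given computable nondecreasing unbounded function $\psi$ with positive integer values. Spend $\lfloor\log_2(n+1)\rfloor$ steps on computing $\psi(1),\psi(2),\ldots$, and let $\eta(n)$ be the number of distinct positive values $\lfloor\log_2\psi(i)\rfloor$ obtained. Then $\eta$ is unbounded, its increments are $0$ or $1$, and $2^{\eta(n)}\le\psi(n)$ for $n\ge1$.

\medskip
{\bf Remark~3.} The graph $G$ is large, and we do not try to minimize it. Our results concern the factor that follows the power of $\ln t$. They make no claim about deciding the pure power order $p(t)=\Theta(t^{-s})$.

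\medskip
Throughout the proof of Theorem~\ref{main} we put
\[
\beta=1/s,\qquad \kappa=m/r,\qquad h=\varphi^{1/r}.
\]
Then $0<\beta<\kappa<1$, and $h$ is doubling. Constants in the estimates may depend on all the data, including $\varphi$.

\section{Representable series and hidden chains.}

It is convenient to postpone normalization and to work over a larger finite alphabet $\Sigma$. We denote the length of a word $w$ by $|w|$ and the empty word by $\varepsilon$. A function $F:\Sigma^*\to[0,\infty)$ is a \emph{representable series} if
\[
F(x_1\ldots x_L)=\alpha M_{x_1}\cdots M_{x_L}\omega
\]
for a row $\alpha$, square matrices $M_x$ and a column $\omega$, all nonnegative. The \emph{pattern} of this representation is its dimension together with the positions of its nonzero entries. The indicator of a regular language is representable. So is a \emph{monomial} $c\,2^{\lambda(w)}$, where $c>0$ and $\lambda(w)$ is a linear combination of the numbers of occurrences of letters in $w$. Its representation has dimension one, and the pattern does not depend on $c$ or $\lambda$.

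We use the standard closure properties of these series~\cite[Chapter~1]{BR}.

\begin{myprop}
\label{closure}
If $F_1$ and $F_2$ are representable, then so are their sum, their pointwise product, and their concatenation $(F_1\cdot F_2)(w)=\sum_{w=w'w''}F_1(w')F_2(w'')$. If $F_1(\varepsilon)=0$, then so is $F_1^*=1_\varepsilon+F_1+F_1\cdot F_1+\cdots$, where $1_\varepsilon$ is the indicator of the empty word.
\end{myprop}

The usual constructions work over any commutative semiring: the new entries are obtained from the old ones, $0$ and $1$ by additions and multiplications. They are therefore effective and preserve rationality of the entries. Moreover, the resulting pattern depends only on the given patterns.

\begin{mylemma}
\label{realize}
Let $F$ be representable, $F(\varepsilon)=0$, and $0<S=\sum_wF(w)<\infty$. There is a hidden chain whose nonzero word probabilities are, with multiplicities, the nonzero numbers $F(w)/S$. Its labelled graph depends only on the pattern of the representation. If the entries of the representation are rational, then $S$ and all probabilities of the chain are rational and can be computed from them.
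\end{mylemma}

{\bf Proof of Lemma~\ref{realize}:} View the representation as a graph with an arc $i\to j$ of label $x$ and weight $M_x(i,j)$ for each nonzero entry. Encode the letters by distinct binary words of equal length. Replace each arc by a path that spells the code of its label, with the old weight on the first arc and weight $1$ on the others. The new vertices get zero entries in $\alpha$ and $\omega$. This preserves the list of nonzero values, so we may assume that $\Sigma=\{0,1\}$.

Delete all vertices that do not lie on a path from the support of $\alpha$ to the support of $\omega$, and put $M=M_0+M_1$. Every entry of $\sum_LM^L$ is now bounded by a constant multiple of $S$. Hence the vector $\pi=\sum_LM^L\omega=(I-M)^{-1}\omega$ is finite and positive. It satisfies $\pi=M\pi+\omega$ and $\alpha M\pi=\alpha\pi=S$.

The nonabsorbing states of the chain are the arcs $(i,x,j)$, with label $x$. Such a state has initial probability $\alpha_iM_x(i,j)\pi_j/S$. From it the chain moves to $(j,x',l)$ with probability $M_{x'}(j,l)\pi_l/\pi_j$, and to $E_0$ with probability $\omega_j/\pi_j$. By the identities above these are probability distributions, and~(\ref{MC}) holds. The entries of $\pi$ cancel along every trajectory, so the word $w$ has probability $F(w)/S$. The assertions about the pattern and about rationality follow from these formulas. The lemma is proved.

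\section{Computation in the presence of noise.}

The sum of a representable series over all words of length $L$ satisfies a linear recurrence in $L$. In this section we show that the sums of its negative powers are far less restricted.

\begin{mylemma}
\label{compute}
Let $\theta\ge1$. There are a regular language $V$ of nonempty words and a representable series $H$, equal to zero outside $V$ and at least $1$ on $V$, such that
\begin{equation}
\label{dyadic}
\sum_{v\in V,\ L\le|v|<2L}H(v)^{-\theta}=\Theta(h(L)),\qquad L\to\infty.
\end{equation}
The language $V$ and the pattern of $H$ depend only on $D$. If $\theta=1$, the entries of the representation are rational and can be computed from $r$, $D$ and the machine in~(\ref{eta}).
\end{mylemma}

The number $H(v)^{-\theta}$ will be the probability that a noisy counter machine leaves the transcript $v$. We begin with the exact machine.

A \emph{counter program} is a finite program that acts on counters $c_1,\ldots,c_d$ with nonnegative integer values. Its instructions increase a counter by one, decrease a positive counter by one, branch according to whether a counter is zero, or stop. We also allow an instruction \emph{toss}, which does not change the counters. Fix an effective numbering of Turing machines by positive integers.

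\begin{mylemma}
\label{program}
There is one counter program $\Pi$ with the following property. Suppose that the $k$th Turing machine computes a nonnegative integer function $g(n)=O(n)$ in space $o(n)$, with binary input and output. Start $\Pi$ with $c_1=N'\ge1$, $c_2=N''$ and all other counters zero, where $|N''/N'-k|<1/2$. Then $\Pi$ makes exactly $g(\lfloor\log_2N'\rfloor)$ tosses and stops after $O(N')$ steps. The implied constant depends on $k$.
\end{mylemma}

{\bf Proof of Lemma~\ref{program}:} The program finds $k=\lfloor(2N''+N')/(2N')\rfloor$ by repeated subtraction and $n=\lfloor\log_2N'\rfloor$ by repeated halving. This takes $O(N')$ steps.

It then simulates a universal Turing machine on the input $(k,n)$. For fixed $k$ that machine uses $S=o(n)$ cells. Since it never repeats a configuration, it makes $2^{O(S)}$ moves. As in~\cite{Minsky}, the two halves of its tape are stored as integers of size $2^{O(S)}$. A move consists of a bounded number of additions, multiplications and divisions with remainder by constants, and costs $2^{O(S)}$ counter instructions. The simulation and the conversion of its output to a counter value thus take $2^{o(n)}=O(N')$ steps. Finally the program counts this value down, making one toss each time. The lemma is proved.

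\medskip
{\bf Proof of Lemma~\ref{compute}:} Put $J=7D$, and let $k$ be the number of a machine that computes
\[
g(n)=\max\{0,\ (J+1)n-\lfloor\eta(7n)/r\rfloor\}
\]
in space $o(n)$. By~(\ref{doubling}), $g(n)=O(n)$. Since $r>1$ and $\varphi(x)=O(x^D)$, the second term of the maximum is positive for large $n$. Therefore, uniformly for $N/2\le N'\le2N$,
\begin{equation}
\label{coins}
2^{-g(\lfloor\log_2N'\rfloor)}=\Theta\bigl(N^{-J-1}h(N^7)\bigr).
\end{equation}

\smallskip
\emph{Step 1. Noise and tests.} For $z\in\mathbb Z$ let
\[
W(z)=C_\theta\,(2^{-z}+3+2^{z+1}),
\]
where $C_\theta$ is chosen so that $\sum_zW(z)^{-\theta}=1$. We have $C_1=1$, because
\[
\frac1{2^{-z}+3+2^{z+1}}=\frac1{1+2^z}-\frac1{1+2^{z+1}}.
\]
A \emph{noise variable} takes the value $z$ with probability $W(z)^{-\theta}$. Its tails decay exponentially. Its mean is $-1/2$, since $W(-1-z)=W(z)$. Below, each occurrence of $\xi$ denotes a new independent noise variable.

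A \emph{test} of an integer $z$ answers ``yes'' with probability $(1+2^{-z})^{-\theta}$ and ``no'' with probability $(1+2^z)^{-\theta}$. These numbers have sum at most $1$, and with the remaining probability the experiment is aborted. The \emph{correct} answer is ``yes'' for $z\ge0$ and ``no'' for $z<0$. It is given with probability $(1+2^{-|z|})^{-\theta}\ge1-\theta2^{-|z|}$.

\smallskip
\emph{Step 2. The experiment.} For each $N\ge1$ we define an experiment $\mathcal E_N$ with two stages. The first stage produces a large unit of measurement. Put $x_0(i)=1$ for all $i$, $x_1(0)=\cdots=x_6(0)=0$, and
\begin{equation}
\label{ruler}
x_j(i)=x_j(i-1)+x_{j-1}(i-1)+\xi\qquad(1\le j\le6,\ 1\le i\le N).
\end{equation}

The second stage runs $\Pi$ in this unit. Draw $N'=N+\xi$ and $N''=kN+\xi$, and abort if either is less than $1$. Introduce integer registers with initial values $\rho_0=x_4(N)+\xi$ and $\rho_1=\cdots=\rho_d=0$. Execute $N'$ increments of $c_1$, then $N''$ increments of $c_2$, and then $\Pi$, interpreting the instructions as follows.
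\begin{itemize}
\item To branch on $c_j$, test the integer $2\rho_j-\rho_0$ and read ``yes'' as $c_j\ne0$.
\item At a toss, abort with probability $1/2$.
\item Complete every instruction other than the stop by the simultaneous update
\[
\rho_j\leftarrow\rho_j+\delta_j\rho_0+\xi\qquad(0\le j\le d).
\]
Here $\delta_0=0$, and $\delta_j\in\{-1,0,1\}$ is the change of $c_j$ prescribed by the instruction.
\end{itemize}

The experiment keeps a \emph{transcript} $v=v_1v_2$, whose two parts use disjoint alphabets. Each part is a sequence of \emph{records}. A record consists of a marker letter followed by the coordinates of an integer vector in order. The value $z$ of the $j$th coordinate is written as $|z|$ copies of a letter $+_j$ or $-_j$, according to its sign. The part $v_1$ records $(x_1(i),\ldots,x_6(i))$ for $i=0,\ldots,N$. The part $v_2$ records the initial registers and their values after each update. The first record of each part has a special marker. Every other marker in $v_2$ names the executed instruction and the answer to its test, if any. The two kinds of preliminary increments have markers of their own.

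If $\Pi$ reaches the stop, the experiment tests the integer $|v_1|-|v_2|$ and \emph{accepts} if the answer is ``yes''. In all other cases, including an infinite run, it does not accept.

\smallskip
\emph{Step 3. The series $H$.} We decorate a transcript by attaching each of $J$ distinct flags to one of the $N$ noninitial markers of $v_1$. A marker with a set of flags is again a single letter. Each transcript has $N^J$ decorations.

Let $V$ be the set of decorated transcripts that are accepted with positive probability for some $N$. A noise variable can take any integer value, and a test can give either answer. Hence membership in $V$ constrains only the format of the records, the prescribed initial zeros, the flags, and the order of the markers, which must follow the control graph of the program. So $V$ is regular, and it does not depend on $k$ or $\theta$.

A word $v\in V$ determines $N$, the values of all noise variables used, and all answers. The probability that $\mathcal E_N$ accepts with this transcript is therefore $H(v)^{-\theta}$, where $H(v)$ is the product of the following factors: $W(z)$ for each noise value $z$; $1+2^{-z}$ or $1+2^z$ for each test of $z$, according to the answer; and $2^{1/\theta}$ for each toss. In particular, $H(v)\ge1$. Put $H=0$ outside $V$.

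We check that $H$ is representable. Three of its factors are
\begin{equation}
\label{global}
W(N'-N),\qquad W(N''-kN),\qquad 1+2^{|v_2|-|v_1|}.
\end{equation}
Each of them is a sum of monomials, since $N,N',N'',|v_1|,|v_2|$ count letters of certain kinds. If $v=\tau_0\tau_1\ldots\tau_l$ is the division into records, the product of the other factors has the form $\prod_{i=1}^l\Phi(\tau_{i-1}\tau_i)$. For a fixed pair of markers, $\Phi$ is a finite sum of terms $c\,2^\lambda$, where $c>0$ and $\lambda$ is an integer linear form in the coordinates of the two records. Such a term is the concatenation of two monomials, each restricted to single records with the given marker. Thus $\Phi$, extended by zero to all other words, is representable.

Let $1_{\rm rec}$ be the indicator of the set of single records. On $V$, the series
\[
\Phi^*\cdot(1_\varepsilon+1_{\rm rec})\qquad\text{and}\qquad 1_{\rm rec}\cdot\Phi^*\cdot(1_\varepsilon+1_{\rm rec})
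\]
equal the products of $\Phi(\tau_{i-1}\tau_i)$ over odd and over even $i$, respectively. Indeed, every nonempty piece of a contributing factorization begins with a marker, so this factorization is unique. The series $H$ is the pointwise product of these two series, the factors~(\ref{global}) and the indicator of $V$. By Proposition~\ref{closure} it is representable.

The numbers $k$ and $\theta$ enter only through the parameters of monomials, so they do not affect the pattern. For $\theta=1$ all entries are rational and explicitly given. It remains to estimate the left-hand side of~(\ref{dyadic}), which equals
\begin{equation}
\label{sumN}
\sum_{N\ge1}N^J\,\PP\bigl(\mathcal E_N\text{ accepts and }L\le|v|<2L\bigr).
\end{equation}

\smallskip
\emph{Step 4. The typical run.} Let $N$ be large. By Lemma~\ref{program}, there is an integer $T=O(N)$ such that the exact computation, including the preliminary increments, takes at most $T$ steps whenever $|N'-N|\le N^{2/3}$ and $|N''-kN|\le N^{2/3}$.

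Sample all the randomness in advance. Each step of the second stage receives its own noise variables, coin, and uniform variable on $[0,1]$. The final test receives one more uniform variable. A test of $z$ is answered correctly when its uniform variable is at most $(1+2^{-|z|})^{-\theta}$. Let $\mathcal G_N$ be the event that
\begin{itemize}
\item[(i)] $|x_1(i)-i/2|\le N^{2/3}$ for all $i\le N$;
\item[(ii)] the noise variables of the first stage, the three that begin the second stage, and those of its first $T$ steps are at most $N^{2/3}$ in absolute value;
\item[(iii)] the uniform variables of the first $T$ steps and of the final test are at most $1-\theta2^{-N}$.
\end{itemize}
This event is independent of the coins. The difference $x_1(i)-i/2$ is a sum of $i$ independent copies of $\xi+1/2$, and $\EE\exp(\lambda(\xi+1/2))\le\exp(C\lambda^2)$ for small $|\lambda|$. Markov's inequality with $\lambda=\pm N^{-1/2}$ shows that (i) fails with probability $O(N\exp(-N^{1/6}))$. A union bound handles (ii) and (iii), and we obtain
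\begin{equation}
\label{bad}
1-\PP(\mathcal G_N)=O\bigl(N\exp(-N^{1/6})\bigr).
\end{equation}

Suppose that $\mathcal G_N$ occurs. Induction on $j$ in~(\ref{ruler}) gives $x_j(i)=i^j/(2\cdot j!)+O(N^{j-1/3})$ for $1\le j\le6$, uniformly in $i\le N$. Hence
\[
\Lambda:=x_4(N)\sim N^4/48,\qquad |v_1|\sim N^7/(2\cdot7!).
\]
We claim that the second stage follows the exact computation, and that after $i$ steps
\[
|\rho_0-\Lambda|\le(i+1)N^{2/3},\qquad|\rho_j-c_j\Lambda|\le(i+1)^2N^{2/3}\quad(1\le j\le d),
\]
where the $c_j$ are the exact counter values. This holds for $i=0$. If it holds for some $i<T$, then $2\rho_j-\rho_0=(2c_j-1)\Lambda+O(N^{8/3})$. This number is at least $N$ if $c_j\ge1$ and at most $-N$ if $c_j=0$. By (iii), a branching instruction then takes the right branch. The update preserves both inequalities, because $(i+1)^2+(i+1)+1\le(i+2)^2$. This proves the claim, as long as no toss aborts the run.

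The exact counters never exceed $T$, so $|v_2|=O(T^2\Lambda)=O(N^6)$. Thus $|v_1|-|v_2|\ge N$, and the final test answers ``yes''. We conclude that on $\mathcal G_N$ the experiment accepts exactly when it survives all its $g(\lfloor\log_2N'\rfloor)$ tosses. In that case $|v|=(1+o(1))N^7/(2\cdot7!)$, uniformly on $\mathcal G_N$. By~(\ref{coins}) and~(\ref{bad}),
\begin{equation}
\label{good}
N^J\,\PP(\mathcal G_N\text{ occurs and }\mathcal E_N\text{ accepts})=\Theta\bigl(h(N^7)/N\bigr).
\end{equation}

\smallskip
\emph{Step 5. Summation.} First let $N\le L^{1/8}$. Let $\Xi$ be the largest absolute value of the $6N$ noise variables in~(\ref{ruler}). We always have $|x_j(i)|\le j(1+\Xi)N^j$ for $1\le j\le 6$, and so $|v_1|\le C(1+\Xi)N^7$. If an accepted transcript has length at least $L$, then either $|v_1|\ge L/3$, or the final test answered ``yes'' to a number less than $-L/3$. The first event has probability $O(N2^{-L^{1/8}/C})$, and the second has probability at most $2^{-L/3}$. So these $N$ contribute to~(\ref{sumN}) less than any power of $1/L$.

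By~(\ref{bad}), the same is true of the runs with $N>L^{1/8}$ in which $\mathcal G_N$ fails. By~(\ref{doubling}), both contributions are $o(h(L))$.

Among the remaining runs, only those with $L/2\le N^7/(2\cdot7!)\le3L$ can contribute when $L$ is large. Each $N$ with $5L/4\le N^7/(2\cdot7!)\le7L/4$ contributes the whole amount~(\ref{good}). Both ranges contain $\Theta(L^{1/7})$ integers, and in both of them $h(N^7)/N=\Theta(h(L)L^{-1/7})$. This gives~(\ref{dyadic}). The lemma is proved.

\section{Syllables with a prescribed tail.}

The words of our chain will be sequences of \emph{syllables}. A syllable can be printed in an ordinary mode, with weight $A$, or in an exceptional mode, with weight $B$. In this section we transfer the function $h$ to the tail of the ratio $B/A$.

\begin{mylemma}
\label{tail}
There are an infinite regular language $U$ of nonempty words and representable series $A$ and $B$, vanishing outside $U$, with the following properties.

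{\rm\bf A.} The numbers $\mu(u)=A(u)^\beta$, $u\in U$, are positive and form a probability distribution. Under this distribution $X=-\ln A$ has a finite mean.

{\rm\bf B.} Under this distribution the variable $Z=B/A$ satisfies
\begin{equation}
\label{Ztail}
\PP(Z>z)=\Theta\bigl(z^{-\kappa}h(\ln z)\bigr),\qquad z\to\infty.
\end{equation}

{\rm\bf C.} The patterns of $A$ and $B$ depend only on $s,r,m,D$. If $s$ is an integer, the entries are rational and can be computed from the machine in~(\ref{eta}).
\end{mylemma}

{\bf Proof of Lemma~\ref{tail}:} The number $1/\kappa$ is rational and less than $s$. We can therefore fix an integer $\ell\ge2$ such that
\[
b_1=\ell/\kappa\ \text{ is an integer},\qquad b_2=\lfloor(\ell-1)s\rfloor>b_1.
\]
Put $\theta=\ell-b_2\beta$. Then $\theta\ge1$, with equality if $s$ is an integer. Take $V$ and $H$ from Lemma~\ref{compute}.

Estimate~(\ref{dyadic}) concerns long intervals, and we need one for intervals of bounded length. To obtain it we pad the transcripts with a new letter $\star$. Let $U_0$ be the set of words $u=v\star^j$ with $v\in V$ and $j\ge0$, and let $\Sigma$ be its alphabet. The series
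\[
H_1(v\star^j)=H(v)\,(1+2^{j-8|v|}),
\]
extended by zero, is representable. Bounding the norms of its matrices, we find an integer $K_0\ge1$ such that $1\le H_1(u)\le2^{K_0|u|}$ on $U_0$. Choose an integer $K\ge2K_0$ with $2^K\ge4|\Sigma|$, and put
\[
Y(u)=K|u|-\log_2H_1(u).
\]
Then
\begin{equation}
\label{Ybounds}
K|u|/2\le Y(u)\le K|u|.
\end{equation}
For $u\in U_0$ define
\[
A(u)=H_1(u)^{b_2}\,2^{-K\ell s|u|},\qquad B(u)=H_1(u)^{b_2-b_1}\,2^{-K(\ell s-b_1)|u|}.
\]
The exponents of $H_1$ are positive integers, so both series are representable. Direct substitution gives
\begin{equation}
\label{tilt}
\mu(u)=H_1(u)^{-\theta}\,2^{-\ell Y(u)},\qquad Z(u)=2^{b_1Y(u)}.
\end{equation}

By~(\ref{Ybounds}) and~(\ref{tilt}), $\mu(u)\le2^{-K|u|}$. The words of length $L$ thus have total mass at most $4^{-L}$, and $\sigma=\mu(U_0)\le1/3$. Let $U=U_0\cup\{\circ\}$, where $\circ$ is one more letter, and put $A(\circ)=(1-\sigma)^s$ and $B(\circ)=0$. Now $\mu$ is a probability distribution. Since $0\le X(u)\le C|u|$, the mean of $X$ is finite. This proves~A.

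The numbers $K$ and $\sigma$ do not affect the patterns. If $s$ is an integer, then $\mu(u)=H_1(u)^{\ell-1}2^{-K\ell|u|}$ on $U_0$ is itself a representable series with rational entries. By Lemma~\ref{realize} its sum $\sigma$ is rational and computable, and so are all entries of $A$ and $B$. This proves~C.

To prove~B we show that
\begin{equation}
\label{window}
\nu(y):=\sum_{u\in U_0,\ y<Y(u)\le y+K}H_1(u)^{-\theta}=\Theta(h(y)),\qquad y\to\infty.
\end{equation}
For fixed $v$, the increments of $Y(v\star^j)$ in $j$ lie in $(K-1,K)$. As $K\ge2$, each $v$ gives at most two terms of this sum. It gives at least one if $Y(v)\le y$. For $y\ge K$, every term has $y/K<|u|\le4y/K$ by~(\ref{Ybounds}).

For the lower bound take the words $v$ with $y/(2K)\le|v|<y/K$. They satisfy $Y(v)<y$, so each gives a term $u=v\star^j$. For this term $j\le4y/K\le8|v|$, whence $H_1(u)\le2H(v)$. Now~(\ref{dyadic}) shows that $\nu(y)\ge h(y)/C$.

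For the upper bound, the terms with $y/(18K)\le|v|\le4y/K$ contribute $O(h(y))$, by~(\ref{dyadic}) and the inequality $H_1(u)\ge H(v)$. In every other term $j-8|v|=|u|-9|v|>y/(2K)$. Those terms contribute at most
\[
2\cdot2^{-y/(2K)}\sum_{v\in V,\ |v|\le y}H(v)^{-\theta}.
\]
This is $o(h(y))$, since the last sum grows at most polynomially. Thus~(\ref{window}) holds.

From~(\ref{tilt}), (\ref{window}) and~(\ref{doubling}) we get
\[
\PP(Z>2^{b_1y})=\Theta\Bigl(\sum_{i\ge0}2^{-\ell(y+iK)}\nu(y+iK)\Bigr)=\Theta\bigl(2^{-\ell y}h(y)\bigr).
\]
Since $\ell=b_1\kappa$, this is~(\ref{Ztail}). The lemma is proved.

\section{Completion of the proof of Theorem~\ref{main}.}

Let $\#$ be a new letter. Define $A_\#(u\#)=A(u)$ and $B_\#(u\#)=B(u)$ for $u\in U$, and let both series vanish on all other words. Our chain will realize the representable series
\[
f=A_\#^*\cdot B_\#\cdot A_\#^*\cdot\ldots\cdot B_\#\cdot A_\#^*,
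\]
in which $B_\#$ occurs $m$ times. It is supported on sequences of syllables $w=u_1\#\ldots u_N\#$. For such a sequence write $A(w)=\prod_iA(u_i)$ and $\mu(w)=A(w)^\beta$. Summing over the positions of the $m$ exceptional syllables, we find
\begin{equation}
\label{f}
f(w)=A(w)\,e_m(w),\qquad e_m(w)=\sum_{i_1<\cdots<i_m}Z(u_{i_1})\cdots Z(u_{i_m}).
\end{equation}
Appending syllables to $w$ does not decrease $e_m(w)$.

Let $\mathbf w_N$ be a random sequence of $N$ independent syllables with distribution $\mu$. Denote the corresponding values of $X$ and $Z$ by $X_i$ and $Z_i$, and put $S_N=X_1+\cdots+X_N$. We estimate the two factors in~(\ref{f}) separately. The first obeys the power law of the monkey model, here with a countable alphabet.

\begin{mylemma}
\label{renewal}
Let $Q_A(q)$ be the number of finite sequences of syllables, including the empty one, with $A(w)\ge q$. Then $Q_A(q)\le Cq^{-\beta}$ for all $q>0$, and $Q_A(q)\ge C^{-1}q^{-\beta}$ for $0<q\le1$.
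\end{mylemma}

{\bf Proof of Lemma~\ref{renewal}:} Since $\mu(w)=A(w)^\beta$, we have
\[
Q_A(e^{-x})=\sum_{N\ge0}\EE\bigl[e^{\beta S_N};\ S_N\le x\bigr].
\]
The variable $X$ is positive and has a finite mean. By the renewal theorem~\cite[Section~XI.1]{Feller}, the sum $\sum_N\PP(x-\delta<S_N\le x)$ tends to $\delta/\EE X$ as $x\to\infty$. Here $\delta$ is the span of $X$ in the arithmetic case, and $\delta=1$ otherwise. This sum is also bounded uniformly in $x$. Covering $[0,x]$ by consecutive intervals of length $\delta$ gives the upper bound. The interval $(x-\delta,x]$ alone gives the lower bound for large $x$. For the remaining $x\ge0$ it suffices that $Q_A(e^{-x})\ge1$, and for $q>1$ we have $Q_A(q)=0$. The lemma is proved.

\medskip
For $x\ge3$ put $\zeta(x)=(x\,h(\ln x))^{1/\kappa}$. Then $\ln\zeta(x)\sim\kappa^{-1}\ln x$, so by~(\ref{Ztail}) and the definitions of $\kappa$ and $h$,
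\begin{equation}
\label{zeta}
\PP(Z>\zeta(x))=\Theta(1/x),\qquad\zeta(x)^m=x^r\varphi(\ln x).
\end{equation}
Fix a number $\gamma$ with $\beta<\gamma<\kappa$.

\begin{mylemma}
\label{moment}
We have $\EE\,e_m(\mathbf w_N)^\gamma=O(\zeta(N)^{m\gamma})$ as $N\to\infty$.
\end{mylemma}

{\bf Proof of Lemma~\ref{moment}:} By~(\ref{doubling}), $h(\ln z')/h(\ln z)\le C(1+|\ln(z'/z)|)^C$ for $z,z'\ge e$. We integrate~(\ref{Ztail}) with the help of this bound. Since $\gamma<\kappa<1$, we obtain
\[
\EE[Z;\ Z\le z]=O\bigl(z\,\PP(Z>z)\bigr),\qquad\EE[Z^\gamma;\ Z>z]=O\bigl(z^\gamma\,\PP(Z>z)\bigr).
\]
Write $Z_i=Z_i'+Z_i''$, where $Z_i'=Z_i$ if $Z_i\le\zeta(N)$ and $Z_i'=0$ otherwise. By~(\ref{zeta}),
\[
N\,\EE Z_1'=O(\zeta(N)),\qquad N\,\EE(Z_1'')^\gamma=O(\zeta(N)^\gamma).
\]
Expanding the products in~(\ref{f}) gives
\[
e_m(\mathbf w_N)=\sum_{|I|\le m}\ \prod_{i\in I}Z_i''\sum_{\substack{I'\cap I=\varnothing\\|I'|=m-|I|}}\ \prod_{j\in I'}Z_j',
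\]
where $I,I'\subset\{1,\ldots,N\}$. For each $I$ the inner sum is independent of the product in front of it. Apply the subadditivity of $z\mapsto z^\gamma$ to the outer sum and Jensen's inequality to the inner one. This yields
\[
\EE\,e_m(\mathbf w_N)^\gamma\le\sum_{i=0}^m\bigl(N\,\EE(Z_1'')^\gamma\bigr)^i\bigl(N\,\EE Z_1'\bigr)^{(m-i)\gamma}=O(\zeta(N)^{m\gamma}).
\]
The lemma is proved.

\medskip
As in~\cite{BL}, we pass from the sorted list to its counting function. Let $Q(q)$ be the number of words with $f(w)\ge q$.

\begin{mylemma}
\label{count}
We have $Q(e^{-x})=\Theta\bigl((e^xx^r\varphi(\ln x))^\beta\bigr)$ as $x\to\infty$.
\end{mylemma}

{\bf Proof of Lemma~\ref{count}:} Let $x$ be large and put $R=\zeta(x)^m=x^r\varphi(\ln x)$. Note that $R\ge1$ and $\ln R=O(\ln x)$.

\emph{Lower bound.} Take $N=m\lfloor x/(2m\,\EE X)\rfloor$ and divide the syllables of $\mathbf w_N$ into $m$ equal groups. By~(\ref{zeta}), with probability bounded away from zero each group contains a syllable with $Z>\zeta(x)$. In that case $e_m(\mathbf w_N)\ge R$. By the law of large numbers, $\PP(S_N\le x)\to1$. So the set $\mathcal P$ of sequences $w'$ of $N$ syllables with $e_m(w')\ge R$ and $A(w')\ge e^{-x}$ has $\mu(\mathcal P)\ge C^{-1}$.

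If $w'\in\mathcal P$ and $A(w'')\ge e^{-x}/(RA(w'))$, then $f(w'w'')\ge e^{-x}$. This threshold for $A(w'')$ is at most $1$. By Lemma~\ref{renewal}, there are at least $C^{-1}\mu(w')(e^xR)^\beta$ such sequences $w''$. Different pairs $(w',w'')$ give different words, since $N$ is fixed. Summation over $\mathcal P$ proves the lower bound.

\emph{Upper bound.} We divide the words with $f(w)\ge e^{-x}$ according to the size of $e_m(w)$. Those with $e_m(w)\le R$ number at most $Q_A(e^{-x}/R)\le C(e^xR)^\beta$.

Now let $2^iR<e_m(w)\le2^{i+1}R$, where $i\ge0$. Then
\[
A(w)\ge q_i:=e^{-x}/(2^{i+1}R).
\]
The distribution $\mu$ has more than one atom, so $\sup_uA(u)<1$. Hence $w$ has at most $N_i=\lceil C(i+1)x\rceil$ syllables. Write $w=w'w''$, where $w'$ is the shortest initial sequence of syllables with $e_m(w')>2^iR$. No sequence $w'$ obtained in this way is a proper prefix of another. Therefore Lemma~\ref{moment}, Markov's inequality and~(\ref{doubling}) give
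\[
\sum_{w'}\mu(w')\le\PP\bigl(e_m(\mathbf w_{N_i})>2^iR\bigr)\le C\,2^{-i\gamma}\Bigl(\frac{\zeta(N_i)}{\zeta(x)}\Bigr)^{m\gamma}\le C\,2^{-i\gamma}(i+1)^C.
\]
For each $w'$ there are at most $Q_A(q_i/A(w'))\le C\mu(w')q_i^{-\beta}$ choices of $w''$. The $i$th class thus contains at most
\[
C\,(e^xR)^\beta\,2^{-i(\gamma-\beta)}(i+1)^C
\]
words. Since $\gamma>\beta$, the sum over $i$ is $O((e^xR)^\beta)$. The lemma is proved.

\medskip
{\bf Completion of the proof of Theorem~\ref{main}:} By Lemma~\ref{count}, the nonzero values of $f$ can be arranged in a nonincreasing sequence $f_1,f_2,\ldots$. For a constant $c>0$ put
\[
q=c\,t^{-s}(\ln t)^r\varphi(\ln\ln t).
\]
Then $\ln(1/q)\sim s\ln t$. Lemma~\ref{count} and the doubling property show that $C^{-1}c^{-\beta}t\le Q(q)\le Cc^{-\beta}t$ for $t\ge t_0(c)$, where $C$ does not depend on $c$. For large $c$ we get $Q(q)<t$, that is, $f_t<q$. For small $c$ we get $Q(q)\ge t$, that is, $f_t\ge q$. So $f_t$ has the order stated in~(\ref{law}).

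Since $s>1$, the sum of the values of $f$ is finite. Also $f(\varepsilon)=0$. Lemma~\ref{realize} now gives a hidden chain that satisfies~(\ref{law}). By Lemma~\ref{tail}.C the pattern of $f$, and hence the labelled graph of the chain, does not depend on $\varphi$. If $s$ is an integer, the same two lemmas show that the probabilities are rational and can be computed from the machine in~(\ref{eta}). The theorem is proved.

\section{Proof of Theorem~\ref{undec}.}

Take the graph of Theorem~\ref{main} with $s=r=3$, $m=2$ and $D=1$.

We first check that the property in item~1 belongs to $\Sigma^0_2$. For a chain with rational probabilities, let $p_L(t)$ be the $t$th largest probability among the words of length at most $L$, or zero if there are fewer than $t$ of them. The difference $p(t)-p_L(t)$ lies between zero and the probability of printing more than $L$ letters. This probability is a computable rational number that tends to zero. So $p(t)$ is computable to any accuracy, uniformly in $t$ and in the chain. The property says that there is a positive integer $C$ such that
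\[
C^{-1}\le p(t)\,(t/\ln t)^3\le C\qquad\text{for all }t\ge2.
\]
Nonstrict inequalities between computable real numbers are $\Pi^0_1$ conditions, so this is a $\Sigma^0_2$ condition.

For hardness we use the fact that the set of machines that enumerate a finite set is $\Sigma^0_2$-complete~\cite[Chapter~IV]{Soare}. Given an enumerating machine, let $\eta(n)$ be the number of distinct elements that it lists in its first $\lfloor\log_2(n+1)\rfloor$ steps. This sequence is computable in space $o(n)$, its increments are $0$ or $1$, and $\eta(n)\le n$. The generated function $\varphi$ is therefore admissible and $O(x)$. It is $\Theta(1)$ if the enumerated set is finite, and it tends to infinity otherwise. Theorem~\ref{main}.2 effectively produces a chain on our graph with
\[
p(t)=\Theta\bigl((\ln t/t)^3\varphi(\ln\ln t)\bigr).
\]
This chain has the property in item~1 exactly when the enumerated set is finite. Item~1 is proved.

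For item~2, take a Turing machine with empty input. Put $\eta(n)=n$ if it stops within $\lfloor\log_2(n+1)\rfloor$ steps, and $\eta(n)=0$ otherwise. All increments of $\eta$, with at most one exception, are $0$ or $1$. So the generated function is again admissible and $O(x)$. The size of the exceptional increment affects the constants in~(\ref{law}), but the algorithm of Theorem~\ref{main}.2 does not use it. If the machine never stops, then $\varphi=1$. If it stops, then $\varphi(x)=\Theta(x)$. An algorithm that distinguished the two laws in item~2 would therefore solve the halting problem. The theorem is proved.

\end{document}
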